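# THIRD-ORDER QUASI-POTENTIAL THEORY FOR THE ESCAPE PROBLEM: SGD LEAVES A MINIMUM THROUGH ITS STEEP SIDE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Escape analyses of stochastic gradient descent (SGD) often take the noise covariance to equal the Hessian. The quasi-potential is then round: to second order, all points of a sphere around the minimum are equally hard to reach. We ask what breaks this tie. For minibatch SGD on a smooth well-specified model with a nondegenerate minimum, the answer is an explicit cubic form $Q$ computed from the loss surface alone. The exit exponent of a ball of radius $r$ is $r^2-r^3\max_{|u|=1}Q(u)+\mathcal O(r^4)$, and SGD exits on the side where the loss is higher. For shrinking balls we obtain the exit law and the exact prefactor of the mean exit time. In generalized linear models, the Gaussian approximation of SGD exits on the opposite side, at every batch size. The loss surface does not determine the fourth-order term.

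## 1 INTRODUCTION

The geometry of the loss surface is widely believed to govern which parameters SGD finds. The *escape problem* tests this belief by asking how SGD leaves a neighborhood of a minimum (Jastrzębski et al., 2017; Xie et al., 2020). Ibayashi & Imaizumi (2021) formulate it with three ingredients: a Euclidean ball of radius $r$, a quadratic loss with Hessian $H$, and Gaussian gradient noise with covariance $H$.

This combination is degenerate. Its quasi-potential is the squared distance to the minimum, which is constant on the boundary of the ball. The exit point is therefore chosen by terms that the model discards. Three such terms have the same order: the asymmetry of the loss, the variation of the noise covariance, and the skewness of the noise. The last two are not properties of the loss surface. This leads to our question:

*Which way does SGD leave the ball, and can this be read from the loss surface?*

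We show that it can. The covariance equals the Hessian when the model is well specified, and the same hypothesis ties the three discarded terms together. With the minimum at the origin and coordinates in an eigenbasis of $H$, they combine into

$$Q_L(\theta):=\frac13\sum_{i,j,k}\frac{\partial_{ijk}L(0)}{\lambda_i+\lambda_j+\lambda_k}\,\theta_i\theta_j\theta_k ,\tag{1}$$

where $L$ is the loss and $\lambda_i$ are the eigenvalues of $H$. Our contributions are the following.

- The form $Q_L$ gives the third-order exit exponent and the exit direction of actual minibatch SGD. No convexity or Gaussian approximation is assumed (Theorem 1).
- For $\eta^{1/2}\ll r\ll\eta^{1/4}$, where $\eta$ is the learning rate, we find the exit law and the mean exit time up to a factor $1+o(1)$. Both depend on the model only through $H$ and $\nabla^3L(0)$ (Theorem 2).
- In generalized linear models, Gaussian noise with the exact covariance replaces $Q_L$ by $-3Q_L$. We give a covariance that repairs this (Theorem 3).
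- Models with the same loss surface can differ at order $r^4$, so the error in Theorem 1 cannot be improved (Proposition 1).

### 1.1 COMPARISON WITH EXISTING STUDIES ON THE ESCAPE PROBLEM

| Study | Noise | Exit exponent | Exit direction | Exact prefactor |
|---|---|---|---|---|
| Hu et al. (2019) | Gaussian | via a Hamilton–Jacobi equation | implicit | |
| Ibayashi & Imaizumi (2021) | Gaussian | second order in $r$ | | |
| Azizian et al. (2024; 2025) | actual | variational, uses the whole noise law | | |
| Theorem 1 | actual | third order, uses only the loss | $\arg\max Q_L$ | |
| Theorem 2 | actual | third order, uses only the loss | explicit law | ✓ |

Table 1: Quasi-potential analyses of SGD.

The most general results in Table 1 are those of Azizian et al., who treat transitions of actual SGD between critical points. Their exponents are variational problems involving the cumulant generating function of the noise. We use the same function, and show that its model-dependent part cancels to third order.

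Our second-order exponent $r^2$ differs from the value $2r^2\lambda_{\min}^{1/2}$ of Ibayashi & Imaizumi. Their factor $\lambda_{\min}^{1/2}$ arises because their steepness functional contains the inverse square root of the covariance. The action of Freidlin & Wentzell (2012) contains the inverse. The resulting second-order isotropy is known (Jastrzębski et al., 2017; Chee et al., 2023).

**Notations**: $|\cdot|$ is the Euclidean norm, and $T[v]^3:=T(v,v,v)$ for a 3-tensor $T$. Integrals $du$ use surface measure on the unit sphere, which is counting measure if $d=1$. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ may change between lines. They depend on the model and the dimension, but not on $r,\eta,B$. Constants $C_r$ may also depend on $r$.

## 2 SETTING AND PROBLEM

### 2.1 STOCHASTIC GRADIENT DESCENT AND ITS GAUSSIAN MODEL

Let $\theta\in\mathbb R^d$ and $L(\theta):=\mathbb E\,\ell(\theta,x)$. The law of $x$ may be a population or the uniform law on a training set. We place the minimum at $\theta^*=0$.

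**Minibatch SGD**: With batch size $B$ and independent copies $x_{k,i}$ of $x$,

$$\theta_{k+1}=\theta_k-\frac\eta B\sum_{i=1}^B\nabla\ell(\theta_k,x_{k,i}).\tag{2}$$

**Gaussian SGD**: With a covariance field $\Sigma$ and independent $\zeta_k\sim N(0,I)$,

$$\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)+\frac{\eta}{\sqrt B}\,\Sigma(\theta_k)^{1/2}\zeta_k.\tag{3}$$

The standard choice is $\Sigma_{\rm sgd}(\theta):=\operatorname{Cov}\nabla\ell(\theta,x)$.

Put $\varepsilon:=\eta/B$. From a point $\theta$, both chains move to $\theta+\varepsilon S$, where $S$ is a sum of $B$ independent copies of a vector $\xi$ with mean $-\nabla L(\theta)$. We write $\mathsf Pf(\theta):=\mathbb E_\theta f(\theta+\varepsilon S)$.

### 2.2 EXIT TIME AND EXIT DIRECTION

**Definition 1.** *Let $D:=\{|\theta|\le r\}$, $\theta_0=0$ and $\tau:=\min\{k:\theta_k\notin D\}$. The exit time is $\nu:=\eta\tau$, and the exit direction is $U:=\theta_\tau/|\theta_\tau|$.*

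We also write $\rho:=r/\sqrt\varepsilon$.

### 2.3 BASIC ASSUMPTIONS

**Assumption 1** (Smooth nondegenerate minimum). *The function $\ell(\cdot,x)$ is $C^5$ on a fixed ball around $0$. Its derivatives of orders $1$ to $5$ are bounded there by $G(x)$, where $\mathbb Ee^{sG}<\infty$ for some $s>0$. The matrix $H:=\nabla^2L(0)$ is positive definite.*

**Assumption 2** (Well-specified model). *For all $\theta$ near $0$, $\ \mathbb E\,e^{\ell(0,x)-\ell(\theta,x)}=1$.*

Assumption 2 holds when $x=(\text{input},y)$ and $\ell=-\log p_\theta(y\mid\text{input})$, where the densities have a common support and the labels follow $p_0$. The input distribution is arbitrary. Examples are logistic regression and smooth teacher–student networks with softmax labels or unit-variance Gaussian label noise.

## 3 QUASI-POTENTIAL THEORY AT THIRD ORDER

**Definition 2** (Hamiltonian). $\ \Lambda(\theta,p):=\log\mathbb E_\theta\, e^{p\cdot\xi}$.

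Large deviation theory associates the quasi-potential $V$ with the equation $\Lambda(\theta,\nabla V)=0$. We use this equation only as a guide, and assume neither smoothness nor uniqueness of its solutions.

For every chain in this paper,

$$\Lambda=\Lambda_2+\Lambda_3+\mathcal O\big((|\theta|+|p|)^4\big),\qquad \Lambda_2(\theta,p)=\tfrac12p^\top Hp-p^\top H\theta,\tag{4}$$

with $\Lambda_3$ a homogeneous cubic polynomial. The identity $\Lambda_2(\theta,2\theta)=0$ gives the round quasi-potential $|\theta|^2$.

**Definition 3** (Cubic form of a chain).

$$Q(\theta):=\int_0^\infty\Lambda_3\big(e^{-tH}\theta,\,2e^{-tH}\theta\big)\,dt,\qquad q:=\max_{|u|=1}Q(u),\qquad W(\theta):=|\theta|^2-Q(\theta).$$

Differentiating $Q(e^{-sH}\theta)$ at $s=0$ gives

$$H\theta\cdot\nabla Q(\theta)=\Lambda_3(\theta,2\theta).\tag{5}$$

Since $\Lambda_2(\theta,\nabla W)=-H\theta\cdot\nabla Q+\mathcal O(|\theta|^4)$, it follows that

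$$(\Lambda_2+\Lambda_3)(\theta,\nabla W(\theta))=\mathcal O(|\theta|^4).\tag{6}$$

The polynomial $\Lambda_3$ depends on the noise. Its restriction to $p=2\theta$, which is all that $Q$ uses, depends only on the loss.

**Lemma 1.** *Under Assumptions 1 and 2, minibatch SGD satisfies (4) with $\Lambda_3(\theta,2\theta)=\frac13\nabla^3L(0)[\theta]^3$. Hence $Q=Q_L$.*

*Proof.* By Assumption 1, $\Lambda$ is $C^4$ near the origin and we may differentiate under expectations. Fix $v$, and let $\ell_j$ be the $j$-th derivative of $s\mapsto\ell(sv,x)$ at $0$. Differentiating Assumption 2 three times gives the identities of Bartlett (1953):

$$\mathbb E\ell_1=0,\qquad \mathbb E\ell_1^2=\mathbb E\ell_2,\qquad 3\,\mathbb E\ell_1\ell_2-\mathbb E\ell_1^3=\mathbb E\ell_3.\tag{7}$$

The first two say that $\nabla L(0)=0$ and $\Sigma_{\rm sgd}(0)=H$, which gives (4).

Next, $\Lambda(sv,2sv)=\log\mathbb Ee^X$, where $X=-2s\ell_1-2s^2\ell_2-s^3\ell_3+\mathcal O(s^4G)$. The coefficient of $s^3$ receives one term from each of the first three cumulants of $X$:

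$$\Lambda_3(v,2v)=-\mathbb E\ell_3+4\,\mathbb E\ell_1\ell_2-\tfrac43\,\mathbb E\ell_1^3.\tag{8}$$

By (7), this equals $\frac13\mathbb E\ell_3$. Integrating in an eigenbasis of $H$ gives (1). $\square$

The three terms of (8) are the three discarded effects named in Section 1.

## 4 EXIT TIME AND EXIT DIRECTION OF SGD

### 4.1 WORKING CONDITION

Our proofs use only the following property of a chain, with $H$, $\Lambda_3$ and a constant $K$ fixed.

**Condition (E).** *For $\theta\in D$ and $|p|\le25r$,*

$$\mathbb E_\theta e^{|\xi|/K}\le K,\qquad |\mathbb E_\theta\xi+H\theta|\le Kr|\theta|,\qquad |\Lambda-\Lambda_2-\Lambda_3|\le Kr^2(|\theta|+|p|)^2 .$$

By Assumption 1 and (4), minibatch SGD satisfies (E) for all small $r$ with a single $K$.

### 4.2 MAIN RESULTS

**Theorem 1** (Fixed ball). *Consider minibatch SGD under Assumptions 1 and 2, so that $Q=Q_L$. There are $r_0,C>0$ such that each $r\le r_0$ has an $\varepsilon_0(r)>0$ with the following property. For all $B\ge1$ and $\eta\le r^4$ with $\eta/B\le\varepsilon_0(r)$,*

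$$\Big|\frac\eta B\log\mathbb E[\nu]-(r^2-qr^3)\Big|\le Cr^4,\qquad \mathbb P\big(Q(U)<q-Cr\big)\le e^{-Br^4/\eta}.$$

Since $Q_L$ is odd, $q>0$ unless $\nabla^3L(0)=0$. At a maximizer $u_*$ on the sphere, $\nabla Q(u_*)=3qu_*$. Then (5) gives

$$q=\frac{\nabla^3L(0)[u_*]^3}{9\,u_*^\top Hu_*},\qquad L(ru_*)-L(-ru_*)=3qr^3\,u_*^\top Hu_*+\mathcal O(r^5).$$

Thus, in every dimension, the preferred exit point has a *higher* loss than its mirror image.

The formula also bounds $q$. In logistic regression with inputs of norm at most $R$, we have $|\nabla^3L(0)[u]^3|\le R\,u^\top Hu$ for unit $u$ (Bach, 2010). So $q\le R/9$, however ill-conditioned $H$ is.

**Theorem 2** (Shrinking ball). *In the setting of Theorem 1, fix $B$ and let $\eta\to0$ with $r^2/\varepsilon\to\infty$ and $r^4/\varepsilon\to0$. Define*

$$Z(g):=\int g(u)\;u^\top Hu\;e^{r^3Q(u)/\varepsilon}\,du .$$

*Then, for every continuous function $g$ on the sphere,*

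$$\mathbb E[\nu]=(1+o(1))\Big(\frac{\pi\varepsilon}{r^2}\Big)^{d/2}\frac{e^{r^2/\varepsilon}}{Z(1)},\qquad \mathbb E\,g(U)=\frac{Z(g)}{Z(1)}+o(1).$$

The behavior changes at $r\asymp\varepsilon^{1/3}$. Well below this scale, $U$ has limiting density proportional to $u^\top Hu$, and sharpness enters the mean only through a factor $1/\operatorname{tr}H$. Well above it, $U$ concentrates on the maximizers of $Q$.

A sampled training set satisfies Assumption 2 only approximately, but this suffices.

**Corollary 1** (Finite training set). *Draw $x_1,x_2,\dots$ independently from a law satisfying Assumptions 1 and 2, and fix a sufficiently small $r$. Almost surely, the training loss on $x_1,\dots,x_N$ has a local minimizer $\hat\theta_N\to0$. For all large $N$, Theorem 1 holds for SGD sampling with replacement from this training set, with the origin moved to $\hat\theta_N$ and the same $Q_L$.*

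Theorem 2 is proved in Appendix B, and Corollary 1 in Appendix C.

### 4.3 PROOF FOR THEOREM 1

We assume only (E), and take $r$ small and $\rho$ large.

**Escape paths.** Define the polynomial vector field

$$b(\theta):=\nabla_p(\Lambda_2+\Lambda_3)(\theta,\nabla W(\theta))=H\theta+\mathcal O(|\theta|^2).$$

For $|z|\le5r$ we have $|b(z)|\le C|z|$ and $z\cdot b(z)\ge c|z|^2$. So each $z$ with $0<|z|\le4r$ lies on an orbit of $\dot z=b(z)$ that crosses $\partial D$ once within this region, at a point $ru(z)$.

The speed of an orbit is at most $C$ times its radial speed. Hence $|z-ru(z)|\le C\big||z|-r\big|\le C|z-rv|$ for every unit vector $v$, and therefore

$$r\,|u(z)-v|\le C\,|z-rv|.\tag{9}$$

A *ladder* is a sequence $z_0,\dots,z_n$ on one orbit, spaced by time $\eta$, with $|z_0|\ge r\rho^{-3}/2$ and $|z_n|\le4r$. The radius grows exponentially along orbits, so every ladder satisfies

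$$n\eta\le C\log\rho,\qquad \eta\sum_k|z_k|^2\le Cr^2.\tag{10}$$

**Three lemmas.** Call $F:\mathbb R^d\to\mathbb R$ *$A$-regular* if, for all $\theta\in D$ and $v\in\mathbb R^d$,

$$|F(\theta+v)-F(\theta)-\nabla F(\theta)\cdot v|\le C\min(A|v|^2,\ r|v|).$$

The following lemmas assume $\eta\max(1,A)\le r^2$. They are proved in Appendix A.

**Lemma 2** (One step). *Let $F$ be $A$-regular and $f=e^{F/\varepsilon}$. If $\theta\in D$ and $w:=\nabla F(\theta)-\nabla W(\theta)$ satisfies $|w|\le20r$, then*

$$\log\frac{\mathsf Pf(\theta)}{f(\theta)}=B\Big[b(\theta)\cdot w+\tfrac12w^\top Hw+\mathcal O\big(r^2|\theta|^2+r|w|^2+A\varepsilon\big)\Big].$$

**Lemma 3** (Transport). *Let $a\in\{1,2\}$. Let $F_z$ be $A$-regular and equal to $W-a|\cdot-z|^2$ near $D$, and put $f_z=e^{F_z/\varepsilon}$. For consecutive points $z,z'$ of a ladder, $\theta\in D$ and $y:=\theta-z$,*

$$\log\frac{\mathsf Pf_{z'}(\theta)}{f_z(\theta)}=B\Big[2a(a-1)\,y^\top Hy+\mathcal O\big(r|y|^2+r^2|z|^2+A\varepsilon\big)\Big].$$

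**Lemma 4** (Occupation measure). *We have $\mathbb E\tau<\infty$. Define the probability measure $\mu:=(\mathbb E\tau)^{-1}\mathbb E\sum_{k<\tau}\delta_{\theta_k}$. If $f\ge0$, and $f$ and $\mathsf Pf$ are bounded on $D$, then*

$$\mu(\mathsf Pf)=\mu(f)+\frac{\mathbb Ef(\theta_\tau)-f(0)}{\mathbb E\tau}.\tag{11}$$

*Moreover, $\mu(|\theta|^2)\le C\varepsilon$ and $\mathbb E\nu\ge c\rho^2$.*

**Test functions.** Put $V_0:=\min_{\partial D}W=r^2-qr^3$. Each function $F$ below has gradient $\mathcal O(r)$ and Hessian $\mathcal O(1)$ on the ball of radius $r+r^3$. We extend it by composing with the radial projection onto that ball.

The Taylor remainder of the extension is $\mathcal O(|v|^2)$ for $|v|\le r^3$, and is $\mathcal O(r|v|)$ for all $v$. So it is $A$-regular with $A=r^{-2}$, and the lemmas apply because $\eta\le r^4$. Also,

$$F(\theta_\tau)=F(rU)+\mathcal O(r^4).\tag{12}$$

**Lower bound.** Take $F=(1-\gamma r^2)W$, where $\gamma$ is a large constant and $r\le1/\gamma$. Then $w=-\gamma r^2\nabla W$ and $b\cdot\nabla W\ge c|\theta|^2$. For $\gamma$ large enough, Lemma 2 gives

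$$\mathsf Pf\le f\exp\big(C\eta r^{-2}-Br^2|\theta|^2\big)\quad\text{on }D.$$

The exponent is positive only where $|\theta|^2\le C\varepsilon r^{-4}$, and there $f\le C_r$. Hence $\mathsf Pf-f\le C_r\eta$ on $D$. By (11), (12) and $\mathbb E\nu\ge1$,

$$\mathbb E\exp\Big[\frac{r^2-r^3Q(U)-Cr^4}{\varepsilon}\Big]\le C_r\,\mathbb E\nu.\tag{13}$$

Since $Q(U)\le q$, this gives the lower bound on $\mathbb E\nu$.

**Upper bound.** Let $Q(u_*)=q$. Take a ladder on the orbit through $ru_*$ with $|z_0|=\sqrt\varepsilon$ and $|z_n|\ge3r$. Apply Lemma 3 with $a=2$. The term $4y^\top Hy$ dominates $\mathcal O(r|y|^2)$, so on $D$

$$\mathsf Pf_{z_{k+1}}\ge e^{-\omega_k}f_{z_k},\qquad \omega_k:=C\eta\big(r^2|z_k|^2/\varepsilon+r^{-2}\big).$$

By (10), $\sum_k\omega_k\le Cr^4/\varepsilon$ once $\varepsilon\le\varepsilon_0(r)$. Iterating (11) gives

$$e^{-Cr^4/\varepsilon}\mu(f_{z_0})\le\mu(f_{z_n})+\frac1{\mathbb E\tau}\sum_{k=1}^n\mathbb Ef_{z_k}(\theta_\tau).\tag{14}$$

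Jensen's inequality and Lemma 4 give $\mu(f_{z_0})\ge c$. Also $f_{z_n}\le e^{-r^2/\varepsilon}$ on $D$, so $\mu(f_{z_n})$ is at most half of the left side of (14).

For any unit vector $v$, (9) gives

$$F_{z_k}(rv)\le V_0+Cr^3|v-u_*|-cr^2|v-u_*|^2\le V_0+Cr^4 .$$

With (12) and (14), this yields $\mathbb E\nu\le Cn\eta\,e^{(V_0+Cr^4)/\varepsilon}$. The upper bound follows from (10).

**Exit direction.** Insert the upper bound into (13). Markov's inequality gives $\mathbb P(Q(U)<q-C'r)\le e^{-(C'-C)r^4/\varepsilon}$. Take $C'=C+1$. $\square$

## 5 FURTHER INVESTIGATION ON THE COVARIANCE MATRIX

We now ask which Gaussian models escape as minibatch SGD does. By a *canonical generalized linear model* we mean a conditional exponential family whose natural parameter is affine in $\theta$. Logistic, softmax and Poisson regression are examples.

**Theorem 3.** *Under Assumptions 1 and 2, Theorems 1 and 2 hold for the following Gaussian SGDs, each with its own cubic form $Q$.*

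1. *Let $\Sigma=\Sigma_{\rm sgd}$. Then $Q=Q_L$ if and only if $\mathbb E(v\cdot\nabla\ell(0,x))^3=0$ for all $v$. In a well-specified canonical generalized linear model, $Q=-3Q_L$.*
2. *Let $\Sigma(\theta)=(1-\beta)H+\beta\nabla^2L(\theta)$ with $\beta\in\mathbb R$. Then $Q=(6\beta-3)Q_L$.*

*Proof.* Here $\Lambda(\theta,p)=-p\cdot\nabla L(\theta)+\frac12p^\top\Sigma(\theta)p$ and $\Sigma(0)=H$. Taylor's theorem gives (4) and (E), so the proofs of Theorems 1 and 2 apply. It remains to compute $\Lambda_3(v,2v)$, which determines $Q$ and is determined by it through (5).

In case 1, the third cumulant is absent from (8). By (7),

$$\Lambda_3(v,2v)=-\mathbb E\ell_3+4\,\mathbb E\ell_1\ell_2=\tfrac13\mathbb E\ell_3+\tfrac43\mathbb E\ell_1^3 .$$

This proves the equivalence. In a canonical model, $\ell_2$ depends only on the input, and $\ell_1$ has mean zero given the input. So $\mathbb E\ell_1\ell_2=0$ and $\Lambda_3(v,2v)=-\mathbb E\ell_3$.

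In case 2, direct expansion gives $\Lambda_3(v,2v)=(2\beta-1)\mathbb E\ell_3$. $\square$

Suppose $\nabla^3L(0)\ne0$. The maximizers of $-3Q_L$ are the antipodes of those of $Q_L$. So in logistic regression, the Gaussian model with the *exact* covariance exits on the wrong side. It also underestimates the mean exit time by a factor $\exp[(2qr^3+\mathcal O(r^4))/\varepsilon]$. Theorem 1 allows $B\to\infty$, so the central limit theorem for minibatches does not remove the error.

For general models, freezing the covariance at $H$ ($\beta=0$) causes the same reversal. Using the local Hessian ($\beta=1$) gives the right direction but triples the cubic term. The only member of this family with $Q=Q_L$ is

$$\Sigma(\theta)=\tfrac13H+\tfrac23\nabla^2L(\theta).$$

## 6 EXAMPLES

**Three training examples.** Let $\ell(w,y)=\log(1+e^w)-yw$ with labels $\{1,0,0\}$, and put $\theta=w+\log2$. Assumption 2 holds exactly. We have $L''(0)=2/9$ and $L'''(0)=2/27$, so $Q_L(\theta)=\theta^3/27$. If $B$ is fixed, $\eta\to0$ and $r^3/\varepsilon\to s\in(0,\infty)$, then

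$$\mathbb P(U=+1)\to\frac1{1+e^{-2s/27}}\ \text{ for (2)},\qquad \mathbb P(U=+1)\to\frac1{1+e^{2s/9}}\ \text{ for (3) with }\Sigma_{\rm sgd}.$$

**A narrowing valley.** Let $x\sim N(0,I_2)$ and $\ell=\frac12|x-h(\theta)|^2$, where $h(\theta)=(\sqrt{\lambda_1}\,\theta_1,\ \sqrt{\lambda_2+s\theta_1}\,\theta_2)$ and $s>0$. Then

$$Q_L(\theta)=\frac{s\,\theta_1\theta_2^2}{\lambda_1+2\lambda_2}.$$

Its maximizers are $(\sqrt{1/3},\pm\sqrt{2/3})$ for all $\lambda_1,\lambda_2>0$. SGD exits obliquely, toward the narrower end of the valley, and along neither coordinate axis.

**One loss surface with many exponents.** The last example shows where the loss surface stops determining the escape.

**Proposition 1.** *Let $d=1$, $x\sim N(0,I_2)$ and $\ell=\frac12|x-\theta(\cos\kappa\theta,\sin\kappa\theta)|^2$ with $\kappa>0$. Assumptions 1 and 2 hold, and $L(\theta)=1+\theta^2/2$ for every $\kappa$. For fixed $r$ and $B$, minibatch SGD satisfies*

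$$\lim_{\eta\to0}\varepsilon\log\mathbb E[\nu]=\kappa^{-2}\log(1+\kappa^2r^2)=r^2-\tfrac12\kappa^2r^4+\mathcal O(r^6).$$

The proof is in Appendix C.

## 7 RELATED WORKS

**Loss surface shape**: He et al. (2019) introduced asymmetric valleys and showed that averaged iterates lean toward the flat side. That result concerns typical positions, so it does not conflict with rare exits through the steep side. Mori et al. (2022) studied how loss-dependent noise changes the escape rates of diffusion models.

**Exit problems**: Exit laws weighted by the normal drift are classical for diffusions (Matkowsky & Schuss, 1977; Day, 1987). It is also known that diffusion approximations can misstate the exponents of rare events (Doering et al., 2005). Summing exponential test functions along an orbit follows the martingale method for AR(1) sequences (Novikov & Kordzakhia, 2008). Appendix B combines this idea with Gaussian smoothing, as in the Husimi transform.

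**SGD and likelihood asymptotics**: Dieuleveut et al. (2020) and Li et al. (2026) expand stationary moments of SGD, and Seo (2026) studies the sharp rate of its Gaussian approximation. These works concern fluctuations of size $\sqrt\eta$, whereas we take $r\gg\sqrt\eta$. Proposition 1 has a statistical precedent: the curvature of a model enters the large deviation rate of the maximum likelihood estimator at fourth order (Fu, 1982). We know of no earlier statement of the exit law governed by (1), or of the reversal in Theorem 3.

## 8 CONCLUSION

At a well-specified minimum, the noise of SGD cancels sharpness from the leading exit exponent, and the asymmetry of the loss decides the exit. The loss surface determines the exponent through third order and no further. Common Gaussian models already fail at third order and can predict the opposite direction.

Our results concern small balls around nondegenerate minima in fixed dimension. They do not cover manifolds of minima or escape over a distant saddle.

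## A PROOFS FOR LEMMAS 2, 3 AND 4

*Proof of Lemma 2.* Put $p=\nabla F(\theta)$, so that $|p|\le23r$. Expand the polynomial $\Lambda_2+\Lambda_3$ in $p$ around $\nabla W(\theta)$. By (6) and (E),

$$\Lambda(\theta,p)=b(\theta)\cdot w+\tfrac12w^\top Hw+\mathcal O(r^2|\theta|^2+r|w|^2).$$

Let $\tilde{\mathbb E}$ denote expectation under the density $e^{p\cdot S-B\Lambda(\theta,p)}$. Regularity of $F$ gives

$$\frac{\mathsf Pf(\theta)}{f(\theta)}=e^{B\Lambda(\theta,p)}\,\tilde{\mathbb E}e^{R},\qquad |R|\le\psi(|S|),\qquad \psi(t):=C\min(A\varepsilon t^2,\ rt).$$

By Jensen's inequality, $|\log\tilde{\mathbb E}e^R|\le\log\tilde{\mathbb E}e^{\psi(|S|)}$.

Under the new measure the summands of $S$ remain independent. They satisfy $\tilde{\mathbb E}e^{|\xi|/(2K)}\le K^2$, and their mean is $\mathcal O(|\theta|+|p|)$. Put $\bar S=S-\tilde{\mathbb E}S$. Bernstein's inequality, applied to each coordinate, gives

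$$\tilde{\mathbb P}(|\bar S|>t)\le2d\,e^{-c\min(t^2/B,\ t)}.$$

Since $A\eta\le r^2$, we have $\psi(t)\le Cr\min(t^2/B,t)$. So $\tilde{\mathbb E}e^{8\psi(|\bar S|)}\le C$ for small $r$. Using $e^s-1\le se^s$ and Cauchy–Schwarz,

$$\log\tilde{\mathbb E}e^{4\psi(|\bar S|)}\le CA\varepsilon\big(\tilde{\mathbb E}|\bar S|^4\big)^{1/2}\le CA\varepsilon B.$$

Finally, $\psi(|S|)\le4\psi(|\bar S|)+4\psi(|\tilde{\mathbb E}S|)$, and

$$\psi(|\tilde{\mathbb E}S|)\le CA\eta B(|\theta|+|p|)^2\le CBr^2(|\theta|^2+|w|^2).$$

Both contributions lie within the stated error. $\square$

*Proof of Lemma 3.* Put $y'=\theta-z'$, so that $|y'|\le5r$. Lemma 2 with $w=-2ay'$ gives

$$\log\frac{\mathsf Pf_{z'}(\theta)}{f_{z'}(\theta)}=B\big[-2a\,b(\theta)\cdot y'+2a^2y'^\top Hy'+\mathcal O(r^2|\theta|^2+r|y'|^2+A\varepsilon)\big].$$

Since $z'-z=\eta b(z')+\mathcal O(\eta^2|z|)$,

$$\log\frac{f_{z'}(\theta)}{f_z(\theta)}=\frac a\varepsilon\big(|y|^2-|y'|^2\big)=B\big[2a\,b(z')\cdot y'+\mathcal O(\eta|y'|^2+\eta|z|^2)\big].$$

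Add the two lines and use $b(\theta)-b(z')=Hy'+\mathcal O(r|y'|)$. The claim follows from $\eta\le r^2$, $|\theta|\le|y|+|z|$ and $|y-y'|\le C\eta|z|$. $\square$

*Proof of Lemma 4.* Let $Hv=\lambda v$ with $|v|=1$, and put $p=4rv$. By (E), $\Lambda(\theta,p)\ge4\lambda r^2-Cr^3\ge2\lambda r^2$ on $D$. Cauchy–Schwarz gives

$$e^{2\lambda r^2}\le e^{\lambda r^2}+K^{1/2}\,\mathbb P_\theta(p\cdot\xi>\lambda r^2)^{1/2}.$$

So a step raises $v\cdot\theta$ by at least $\lambda\eta r/4$ with probability bounded below on $D$. Finitely many consecutive such steps force an exit, and hence $\mathbb E\tau<\infty$.

The Markov property gives $\mathbb E\sum_{k<\tau}\mathsf Pf(\theta_k)=\mathbb E\sum_{k<\tau}f(\theta_{k+1})$, which is (11).

For $f=|\cdot|^2$, Condition (E) gives

$$\mathsf Pf-f=2\eta\,\theta\cdot\mathbb E_\theta\xi+\eta^2|\mathbb E_\theta\xi|^2+\eta\varepsilon\operatorname{tr}\operatorname{Cov}_\theta\xi\le-c\eta|\theta|^2+C\eta\varepsilon.$$

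By (11), $r^2/\mathbb E\nu+c\,\mu(|\theta|^2)\le C\varepsilon$. This proves the last two claims. $\square$

## B PROOF FOR THEOREM 2

We again assume only (E). All $o(1)$ terms are uniform over ladders. In this regime we eventually have $\eta\le r^2$, $r\le\varepsilon^{1/4}$ and $\rho\le1/r$.

Let $\Pi$ be the radial projection onto the ball of radius $2r$, and put

$$F_z(\theta):=|\theta|^2-|\theta-z|^2-Q(\Pi\theta),\qquad f_z:=e^{F_z/\varepsilon}.$$

The first two terms together are affine in $\theta$. The last is $\mathcal O(r^2)$-Lipschitz and has Hessian $\mathcal O(r)$ on the ball of radius $2r$. So $F_z$ is $A$-regular with $A=r$, and Lemma 3 applies with $a=1$.

**Step 1: a conservation law.** Define

$$m:=e^{W/\varepsilon}\mu,\qquad \phi(z):=\mu(f_z)=\int e^{-|\theta-z|^2/\varepsilon}\,m(d\theta),\qquad M:=\sup_z\phi(z)<\infty.$$

Every ball of radius $\sqrt\varepsilon$ has $m$-mass at most $eM$. Covering by such balls gives

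$$\sup_z\int e^{-|\theta-z|^2/(2\varepsilon)}\,m(d\theta)\le CM,\qquad m(D)\le CM\rho^d.\tag{15}$$

For $a=1$, the main term in Lemma 3 vanishes. Using $|e^s-1|\le|s|e^{|s|}$ and (15), we obtain

$$|\mu(\mathsf Pf_{z'})-\phi(z)|\le CM\eta\big(r+r^2|z|^2/\varepsilon\big).$$

Sum (11) along a ladder. By (10), these errors total $\mathcal O\big(M(r\log\rho+r^4/\varepsilon)\big)=o(1)M$. The terms $f_{z_k}(0)/\mathbb E\tau$ total at most $n/\mathbb E\tau\le C\rho^{-2}\log\rho=o(1)$, by Lemma 4. Therefore

$$\phi(z_n)+\frac1{\mathbb E\tau}\sum_{k=1}^n\mathbb Ef_{z_k}(\theta_\tau)=\phi(z_0)+o(1)(1+M).\tag{16}$$

**Step 2: normalization.** Consider $\phi(0)=\mu(e^{-Q/\varepsilon})$. The set $\{|\theta|\le\varepsilon^{2/5}\}$ has $\mu$-mass $1-o(1)$ by Lemma 4, and $Q/\varepsilon=o(1)$ on it. By (15), its complement contributes at most $CM\exp(-\varepsilon^{-1/5}/2)$.

Put $\delta:=r\rho^{-3}$. For $|z|\le\delta$, we have $|F_z-F_0|/\varepsilon\le3/\rho$ on $D$. Hence

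$$\phi(z)=1+o(1)(1+M)\qquad\text{for }|z|\le\delta.$$

Every $z$ with $\delta\le|z|\le3r$ is the end of a ladder with $|z_0|\le\delta$. For such $z$, (16) gives $\phi(z)\le1+o(1)(1+M)$. For $|z|\ge3r$, we have $\phi(z)\le e^{-\rho^2}$ directly.

Taking the supremum gives $M\le1+o(1)(1+M)$, so eventually $M\le2$. For every ladder with $|z_0|\le\delta$ and $|z_n|\ge3r$, (16) now reads

$$\sum_{k=1}^n\mathbb Ef_{z_k}(\theta_\tau)=(1+o(1))\,\mathbb E\tau.\tag{17}$$

**Step 3: the last step is short.** Let $\mathcal G:=\{|\theta_\tau-\theta_{\tau-1}|\le\varepsilon r^{-1/2}\}$. By (E),

$$\chi:=\sup_{\theta\in D}\mathbb E_\theta\big[e^{Cr|S|};\ |S|>r^{-1/2}\big]\le K^B\exp\big(-r^{-1/2}/(2K)\big).$$

Since $B$ is fixed and $r\le\varepsilon^{1/4}$, $\chi$ is smaller than every power of $\varepsilon$.

For $|z|\le4r$, the function $F_z$ is $Cr$-Lipschitz. Summing over the time of the last step gives $\mathbb E[f_z(\theta_\tau);\mathcal G^c]\le\chi\,\phi(z)\,\mathbb E\tau$. As $n\chi\to0$, (17) remains true with the expectations on its left restricted to $\mathcal G$.

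If $\theta\in D$ and $\theta+\varepsilon S\notin D$, then the segment between these points meets $\partial D$. So $W(\theta)\ge V_0-Cr\varepsilon|S|$. The same summation and (15) give

$$\mathbb P(\mathcal G^c)\le\chi\,m(D)\,e^{-V_0/\varepsilon}\,\mathbb E\tau\le C\chi\rho^de^{-V_0/\varepsilon}\,\mathbb E\tau.\tag{18}$$

**Step 4: averaging over ladders.** Let $z(t,u)$ be the orbit with $z(0,u)=ru$. Let $t_-$ and $t_+$ be the times at which its radius equals $\delta$ and $3r$. Put $n=\lceil(t_+-t_-)/\eta\rceil+1$.

Apply the restricted form of (17) to $z_k=z(t_-+s+(k-1)\eta,\,u)$, and integrate over $s\in[0,\eta)$:

$$\int_{t_-}^{t_-+n\eta}\mathbb E\big[f_{z(t,u)}(\theta_\tau);\mathcal G\big]\,dt=(1+o(1))\,\mathbb E\nu.\tag{19}$$

These arcs sweep out a region $\Omega$ with $\{\delta\le|z|\le3r\}\subset\Omega\subset\{\delta\le|z|\le4r\}$. By Liouville's formula,

$$dz=J(z)\,r^{d-1}\big(b(ru)\cdot u\big)\,dt\,du,\qquad J(z(t,u)):=\exp\int_0^t\operatorname{div}b(z(s,u))\,ds.$$

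Here $b(ru)\cdot u=(1+\mathcal O(r))\,r\,u^\top Hu$ and $|\log J(z)|\le C\,|\log(|z|/r)|$.

Let $g$ be continuous and positive. Multiply (19) by $g(u)e^{r^3Q(u)/\varepsilon}r^{d-1}\,b(ru)\cdot u$ and integrate in $u$. This gives

$$\mathbb E[\Psi(\theta_\tau);\mathcal G]=(1+o(1))\,r^dZ(g)\,\mathbb E\nu,$$

where

$$\Psi(\theta):=\int_\Omega\exp\Big[\frac{|\theta|^2-|\theta-z|^2+r^3Q(u(z))-Q(\theta)}{\varepsilon}\Big]\frac{g(u(z))}{J(z)}\,dz .$$

**Step 5: evaluating $\Psi$.** On $\mathcal G$, the point $\theta=\theta_\tau$ satisfies $r<|\theta|\le r+\varepsilon r^{-1/2}$. With $v=\theta/|\theta|$, it follows that

$$|\theta|^2=r^2+o(\varepsilon),\qquad Q(\theta)=r^3Q(v)+o(\varepsilon),\qquad |\theta-rv|=o(\sqrt\varepsilon).$$

Substitute $z=\theta+\sqrt\varepsilon\,\zeta$. By (9), $|u(z)-v|\le C(1+|\zeta|)/\rho$, and so

$$\frac{r^3}{\varepsilon}\,|Q(u(z))-Q(v)|\le C\frac{r^2}{\sqrt\varepsilon}(1+|\zeta|)=o(1)(1+|\zeta|).$$

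For bounded $\zeta$, we eventually have $z\in\Omega$, and $J\to1$. For $|\zeta|\le\rho/2$ we have $1/J\le C$, and otherwise $1/J\le\rho^C\le(2|\zeta|)^C$. Dominated convergence gives, uniformly in $\theta$,

$$\Psi(\theta)=(\pi\varepsilon)^{d/2}e^{r^2/\varepsilon}\big(g(v)+o(1)\big).$$

Consequently,

$$\mathbb E[g(U);\mathcal G]=(1+o(1))\,\pi^{-d/2}\rho^de^{-r^2/\varepsilon}Z(g)\,\mathbb E\nu.\tag{20}$$

A cap of radius $\varepsilon$ around a maximizer of $Q$ shows that $Z(1)\ge c\,\varepsilon^{d-1}e^{qr^3/\varepsilon}$. So (20) with $g=1$ gives $\mathbb P(\mathcal G)\ge c\,\varepsilon^d\rho^de^{-V_0/\varepsilon}\,\mathbb E\tau$. Comparing with (18), we get $\mathbb P(\mathcal G^c)=o(\mathbb P(\mathcal G))$, and hence $\mathbb P(\mathcal G)\to1$.

Now (20) with $g=1$ gives the mean exit time. Taking ratios gives the exit law for positive $g$, and adding a constant covers every continuous $g$. $\square$

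## C PROOFS FOR COROLLARY 1 AND PROPOSITION 1

*Proof of Corollary 1.* We use the uniform law of large numbers for continuous families on a compact set with an integrable envelope. The envelopes come from Assumption 1.

Almost surely, the gradient and Hessian of the training loss converge uniformly near $0$ to those of $L$. Since $H$ is positive definite, there is a local minimizer $\hat\theta_N\to0$. Likewise,

$$\Lambda^{(N)}(\theta,p):=\log\frac1N\sum_{i=1}^Ne^{-p\cdot\nabla\ell(\hat\theta_N+\theta,\,x_i)}$$

converges to $\Lambda$ in $C^2$ near the origin. Both functions vanish at the origin together with their gradients. Hence, for some $\delta_N\to0$,

$$|\Lambda^{(N)}-\Lambda|\le\delta_N(|\theta|+|p|)^2,\qquad |\nabla_p(\Lambda^{(N)}-\Lambda)(\theta,0)|\le\delta_N|\theta|.$$

The empirical mean of $e^{sG}$ also converges. So for all large $N$ we have $\delta_N\le r^2$, and (E) holds with the same $H$ and $\Lambda_3$ and a larger deterministic $K$. Section 4.3 applies. $\square$

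*Proof of Proposition 1.* The model is a smooth Gaussian mean family with $G(x)\le C(1+|x|)$ and $H=1$, so both assumptions hold. Here $\xi\sim N(-\theta,\,1+\kappa^2\theta^2)$. With $V(\theta):=\kappa^{-2}\log(1+\kappa^2\theta^2)$,

$$\Lambda(\theta,p)=\tfrac12(1+\kappa^2\theta^2)\,p\,\big(p-V'(\theta)\big).$$

The steps are nondegenerate Gaussians, so $\mathbb E\tau<\infty$ and (11) holds for every $r$. Let $F$ be bounded with a bounded Lipschitz derivative, and put $f=e^{F/\varepsilon}$. By dominated convergence, $\mathsf Pf/f\to e^{B\Lambda(\theta,F'(\theta))}$ uniformly on $D$. Fix $\delta\in(0,1)$.

For the lower bound, take $F=(1-\delta)V$ on $D$, extended so that $F\ge(1-\delta)V(r)$ outside $D$. Then $\Lambda(\theta,F')<0$ for $\theta\ne0$. For small $\varepsilon$, we therefore have $\mathsf Pf\le f$ on $D\cap\{V\ge\delta/2\}$ and $\mathsf Pf\le e^{\delta/\varepsilon}$ on the rest of $D$. By (11),

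$$e^{(1-\delta)V(r)/\varepsilon}\le1+e^{\delta/\varepsilon}\,\mathbb E\tau.$$

For the upper bound, take $F=V(\max(\theta,0))+\delta(\theta+r)$ on $D$, extended so that $F\le V(r)+3\delta r$ everywhere. On $D$ we have $F\ge0$, $F'\ge\delta$ and $F'-V'\ge\delta$. So $\mathsf Pf-f\ge\delta^2/4$ on $D$ for small $\varepsilon$. By (11),

$$\mathbb E\tau\le4\delta^{-2}e^{(V(r)+3\delta r)/\varepsilon}.$$

Let $\varepsilon\to0$ and then $\delta\to0$, noting that $\varepsilon\log\eta\to0$. $\square$
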